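# Model collapse as mean curvature flow: iterating the inertia diffusion model on manifold data in high-dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertia diffusion model of Lyu, Nguyen, Qian and Tong avoids memorization by ending the empirical diffusion with one denoising step of bandwidth $h$. Its samples miss the data manifold by $\widetilde O(h^2)$. We ask what these errors add up to when the model is repeatedly refitted to its own output, and we show that they add up to the mean curvature flow. The loop needs one of two simple stabilizers: stop the diffusion earlier by a constant factor, or leave the model unchanged and thin its output where the data are crowded. Take $n$ points on a smooth manifold of dimension $d\ge2$ and the bandwidth $h=n^{-1/(d+4)}$. Then the $k$-th model is within Wasserstein-1 distance $\widetilde O(n^{-2/(d+4)})$ of an explicit density on the manifold flowed for time $kh^2/2$. This holds on any time interval on which the flow is smooth and embedded, in any codimension, with constants independent of the ambient dimension. It also gives exact collapse times. For example, data on a simple closed plane curve survive $(1+o(1))\,\mathrm{Area}/(\pi h^2)$ generations, whatever their density.

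## 1 Introduction

A diffusion model generates data by reversing a process that adds Gaussian noise. Suppose it is run with the exact score of a training set $X=(X_1,\dots,X_n)$ in $\mathbb R^D$. Up to a deterministic rescaling, its state at noise level $\sigma$ is then distributed as $X_U+\sigma\xi$, with $U$ uniform on $[n]$ and $\xi\sim\mathcal N(0,I_D)$. At $\sigma=0$ it returns a training point. This is memorization.

### 1.1 The inertia update and its error

The inertia diffusion model (IDM) of Lyu et al. [1] stops at a noise level $h$ and applies the Nadaraya–Watson map
$$
F_X(x)=\frac1{N_X(x)}\sum_{i=1}^n e^{-\|x-X_i\|^2/2h^2}X_i,\qquad N_X(x)=\sum_{i=1}^n e^{-\|x-X_i\|^2/2h^2}.
$$
We allow the stopping level to differ from the bandwidth. For a fixed $\rho>0$, write
$$
\nu_X=\text{the law of }F_X(X_U+\sqrt\rho\,h\,\xi).
$$
IDM is the case $\rho=1$. For data on a $d$-dimensional manifold and $h=n^{-1/(d+4)}$, it is shown in [1] that $F_X$ returns the noisy point to the manifold up to an error $\widetilde O(h^2)$. The Wasserstein-1 error of $\nu_X$ has the same order, and neither bound depends on $D$.

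Now let the generated samples become the next training set. Errors of size $h^2$ can have a visible effect after $h^{-2}$ generations. Do they cancel, do they thicken the data into a cloud, or does the data set remain a manifold and move? If it moves, by what law?

### 1.2 Refitting the model to its own samples

We consider two versions of the loop. Neither uses real data after generation $0$.

> **Algorithm 1 (iterated IDM).** Start from real data $X^0$. Given $X^k$, form $X^{k+1}$ by one of the following rules.
>
> **Loop E (earlier stop).** Fix $\rho>2$. Draw $n$ independent samples from $\nu_{X^k}$.
>
> **Loop T (thinning).** Fix $\rho=1$. Draw independent samples from $\nu_{X^k}$, and keep a sample $x$ with probability $\min\{1,1/N_{X^k}(x)\}$. Stop when $n$ samples have been kept.

**Theorem 1.1 (informal).** *Let $X^0$ be drawn from a smooth positive density on a closed submanifold $\mathcal M_0\subset\mathbb R^D$ of dimension $d\ge2$. Suppose its mean curvature flow $\mathcal M_t$ is smooth and embedded on $[0,T]$. Let $h=n^{-1/(d+4)}$ and $t_k=kh^2/2$. In either loop, with high probability, for all $k$ with $t_{k+1}\le T$,*
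$$
\max_i\operatorname{dist}(X_i^k,\mathcal M_{t_k})+W_1(\nu_{X^k},P_{t_k})=\widetilde O\big(n^{-\frac2{d+4}}\big).
$$
*Here $P_t$ is an explicit distribution on $\mathcal M_t$, and the bound does not depend on $D$.*

At $k=0$ this is the rate of [1]. The theorem says that this accuracy persists for order $n^{2/(d+4)}$ generations, around a target that moves. The motion of the manifold depends neither on the density nor on the choice of loop.

### 1.3 Literature review

Degradation under recursive training is known as model collapse [2]. Bertrand et al. [3] prove local stability of likelihood training when enough real data are retained. Fu et al. [4] bound the accumulated total variation error of kernel estimators and simplified diffusion models. Khelifa, Turner and Venkataramanan bound the accumulated divergence of diffusion models [5]. In [6] they identify the limit of an early-stopped model with exact scores and fresh real data. That recursion is linear, has no final denoising step, and is studied for distributions with a density on the ambient space. None of these works describes a motion of the support.

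The fact that one local average displaces a manifold along its mean curvature vector is well known. It underlies the thresholding scheme of Merriman, Bence and Osher [7]. Hein and Maier [8] derived mean curvature motion, with a density drift, as the formal limit of a graph denoising method. Digne et al. [9] proved one-step consistency for a related point cloud filter. These two papers are the closest precursors of the limit found here. Our task is to prove that the iteration converges.

Convergence to mean curvature flow is known for thresholding in codimension one [10], for filaments in codimension two [11], and for finite elements in arbitrary codimension [12]. These methods need a function on the ambient space or a mesh. For point clouds, Buet and Rumpf [13] give a scheme with barrier properties. Buet et al. [14] obtain weak limits that are spacetime Brakke flows under a rectifiability assumption. We know of no earlier convergence rate for a freely moving point cloud in arbitrary codimension.

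Several ingredients are borrowed. That a full denoising step overcorrects the density by a factor of two is the observation behind half-denoising [15]. Dividing by a kernel density estimate is the normalization of Coifman and Lafon [16]. Deducing nonlinear convergence from consistency and linearized stability goes back to Strang [17]. Lemma 4.3 is a standard type of estimate for convolution powers [18].

### 1.4 Our contribution

1. We identify the macroscopic law of collapse for two IDM loops. The result covers the actual random algorithm, including resampling noise and ambient noise whose norm may far exceed the reach of the manifold.
2. We obtain the collapse time with its exact leading constant whenever the flow stays embedded and shrinks to a point.
3. Read as a numerical method, Algorithm 1 approximates mean curvature flow to second order in $h$, up to logarithms. It uses no mesh, tangent spaces or curvature estimates.

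There are two limitations. We assume more smoothness than the $C^2$ setting of [1]. We also prove nothing about the unthinned loop with $\rho\le2$. Section 2.3 explains why a stabilizer enters.

### 1.5 Notation and convention

Put $\ell=\log n$ and $m=5d+8$. Constants $c,C$ may depend on $\rho$, $T$ and the quantities listed after Assumption 2.1, but not on $n$ or $D$. We assume that $n$ exceeds such a constant. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. An event has *overwhelming probability* if its complement has negligible probability.

We write $\gamma_\theta$ for the density of $\mathcal N(0,\theta I_d)$, and $\gamma=\gamma_1$. For a function $K$ on $\mathbb R^d$, put $K^h=h^{-d}K(\cdot/h)$.

Tangent spaces of an embedded manifold $\Sigma$ are regarded as subspaces of $\mathbb R^D$, and $\Pi_x$ is the orthogonal projection onto $T_x\Sigma$. For radial $K$, define
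$$
u_x(q)=h^{-1}\exp_x^{-1}(q),\qquad Q_K\phi(x)=\int_{T_x\Sigma}K(u)\,\phi(\exp_x hu)\,du .
$$
The operator $Q_K$ is self-adjoint for the volume measure, because the geodesic flow preserves Liouville measure. Functions of $u_x(q)$ with Gaussian decay are cut off smoothly inside the injectivity radius. This causes negligible errors, which we do not display.

## 2 Method and analysis

### 2.1 Derivation of the limit

**Assumption 2.1.**

1. $\Sigma$ is a closed connected $d$-manifold. The smooth embeddings $f_t:\Sigma\to\mathbb R^D$, $0\le t\le T$, solve $\partial_tf_t=H_t$, where $H_t$ is the trace of the second fundamental form $\mathrm{II}_t$. Put $\mathcal M_t=f_t(\Sigma)$, with induced metric $g_t$ and volume measure $V_t$.
2. $X_i^0=f_0(y_i)$, where the $y_i$ are i.i.d. with a smooth positive density $p_0$.
3. $h\asymp n^{-1/(d+4)}$ if $d\ge2$, and $h\asymp n^{-1/6}$ if $d=1$.

Constants depend on $d$ and the implied constants in item 3. They depend on lower bounds for the reach, the injectivity radius and the ratio of chordal to geodesic distance. They also depend on upper bounds for the volume, the diameter, and finitely many covariant derivatives of $\mathrm{II}_t$ and $\log p_0$.

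The limit is $P_t=(f_t)_\#(p_t\,dV_t)$. In Loop T, we take $p_t=1/V_t(\Sigma)$ for $t>0$. In Loop E, $p_t$ solves
$$
\partial_tp_t=(\rho-2)\Delta_{g_t}p_t+\|H_t\|^2p_t,\quad\text{equivalently}\quad \partial_t(p_t\,dV_t)=(\rho-2)\Delta_{g_t}p_t\,dV_t. \tag{1}
$$
This is a linear parabolic equation on $\Sigma$, so $\log p_t$ and its derivatives are bounded independently of $D$.

To see where the limit comes from, consider one update with infinitely many data. Fix $t=t_k$, drop the time index, and write $f^+=f_{t+h^2/2}$. Put
$$
\zeta=\sqrt\rho\,\xi,\qquad\psi=\langle\zeta,f\rangle,\qquad\Psi=1+\|\nabla\psi\|_{C^{m+10}(\Sigma)}.
$$
For a seed $y\in\Sigma$, let $z=\nabla\psi(y)=\Pi_y\zeta$. Let $\pi$ be the probability measure proportional to
$$
\chi_0(|u_y(q)|/\ell^2)\,e^{-\|f(y)+h\zeta-f(q)\|^2/2h^2}\,p(q)\,dV(q),
$$
where the smooth cutoff $\chi_0$ equals $1$ on $[0,1]$ and vanishes beyond $2$. The population update is $\bar X=\int f\,d\pi$. Projecting it onto $f^+(\Sigma)$, write $\bar X=f^+(\bar y)+\bar v$ with $\bar v$ normal.

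**Proposition 2.2.** *All moments of $\Psi$ are bounded, and $\Psi\le\ell$ with overwhelming probability. Conditionally on $\Psi\le\ell$, the following hold for any fixed $\rho>0$.*

*(a) We have $\bar y=\exp_y(hz+h^2\beta)$ and $\bar v=h^3b+O(h^4\Psi^C)$. The functions $\beta(y,\xi)$, $b(y,\xi)$ and their first $m$ derivatives in $y$ are $O(\Psi^C)$, and $b$ is odd in $\xi$.*

*(b) If $y\sim p\,dV$ independently of $\xi$, then $\bar y$ has density $p+\frac{\rho-2}2h^2\Delta p+O(h^4)$ with respect to $dV$.*

So on average one generation advances the flow by time $h^2/2$, with error $O(h^4)$. The proof is in Section 4.1.

### 2.2 The empirical update as a pair of linear recursions

Write $X_i^k=f(y_i)+v_i$, where $f(y_i)$ is a nearest point of $\mathcal M_{t_k}$. We call $y_i$ the *label* and $v_i$ the *height* of the point. The error in the labels is the signed measure
$$
\eta_k=\frac1n\sum_i\delta_{y_i}-p\,dV.
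$$
Fix a deterministic maximal $h/4$-separated set $\mathcal N_k\subset\Sigma$, and define
$$
\epsilon_k=\sup\Big\{\Big|\int h^{-d}\varphi(u_x)\,d\eta_k\Big|:\ x\in\mathcal N_k,\ \operatorname{supp}\varphi\subset B(0,1),\ \|\varphi\|_{C^m}\le1\Big\}.
$$
Let $G_k$ be the least number such that, for all $i,j$,
$$
\|v_i\|\le G_k,\qquad\|v_i-v_j\|\le G_k\big(h+\operatorname{dist}(y_i,y_j)\big).
$$
Put $\Theta_k=\epsilon_k+G_k+h^2$. Generation $k$ is *regular* if $\Theta_k\le h^{3/2}$. The local average of the heights is
$$
A_k(x)=\frac{\sum_i\gamma(u_x(y_i))\,v_i}{\sum_i\gamma(u_x(y_i))}.
$$

For $h\le r\le1$, let $E_{x,r}(q)=r^{-d}(1+\operatorname{dist}(x,q)/r)^{-d-1}$. A *test function of scale $r$* at $x$ is a function $\phi$ with
$$
|\nabla^j\phi|\le Cr^{-j}\,(1+\operatorname{dist}(x,\cdot)/r)^{-2}E_{x,r},\qquad 0\le j\le m+2.
$$
Error bounds that involve $\phi$ are proportional to this constant $C$.

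The next two statements are conditional on a regular generation $k$.

**Proposition 2.3.** *Let $\Lambda=\gamma_\rho-\Delta\gamma$. Let $y'$ be the label on $\mathcal M_{t_{k+1}}$ of a sample from $\nu_{X^k}$. For every test function $\phi$ of scale $r$,*
$$
\mathbb E\,\phi(y')=\int\phi\,\Big(p+\frac{\rho-2}2h^2\Delta p\Big)dV+\int Q_\Lambda\phi\,d\eta_k+O\Big(\frac{h^2}r\Theta_k\Big).
$$

**Proposition 2.4.** *In either loop, with overwhelming probability, the labels $y_i'$ and heights $v_i'$ of generation $k+1$ satisfy*
$$
\max_i\|v_i'-A_k(y_i')\|\le\ell^Ch^3,\qquad\sup_\Sigma\|A_{k+1}-Q_\gamma A_k\|\le Ch^2\Theta_k .
$$

The proofs are in Sections 4.3 and 4.4. It is essential that no logarithm multiplies $\Theta_k$ in these bounds, since their constants are exponentiated over $h^{-2}$ generations.

### 2.3 Stability of the density

The heights are propagated by a Gaussian kernel, which is stable. The density error is propagated by $\Lambda$, whose Fourier transform is
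$$
\widehat\Lambda(\omega)=e^{-\rho s}+2se^{-s},\qquad s=|\omega|^2/2. \tag{2}
$$
Since $2s\le e^s-e^{-s}$, we have $\widehat\Lambda\le1$ when $\rho\ge2$. When $\rho<2$, it exceeds $1$ at low frequencies. Equation (1) is then a backward heat equation, which in general has no solution.

Loop E avoids this by taking $\rho>2$. In Loop T, thinning subtracts $\gamma$ from $\Lambda$. This leaves the multiplier $2se^{-s}\le2/e$.

### 2.4 Conclusion

**Theorem 2.5.** *Under Assumption 2.1, run Loop E or Loop T. With overwhelming probability, for all $k$ with $t_{k+1}\le T$,*
$$
\max_i\operatorname{dist}(X_i^k,\mathcal M_{t_k})+W_1(\nu_{X^k},P_{t_k})\le C h^2(\log n)^C.
$$
*Neither $C$ nor the bound on the failure probability depends on $D$.*

The proof is in Section 4.6.

## 3 Examples: the lifetime of a data set

**Corollary 3.1.** *Take the data and bandwidth of Assumption 2.1. Suppose the flow is smooth and embedded on $[0,T_*)$ and shrinks to a point $x_*$ as $t\uparrow T_*$. Fix $\delta\in(0,1)$. In either loop, with overwhelming probability:*

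1. *$\operatorname{diam}X^k\ge c_\delta>0$ for all $k\le(1-\delta)\,2T_*/h^2$;*
2. *$\nu_{X^k}$ is supported in $B(x_*,\delta)$ for all $k\ge2T_*/h^2$.*

*Proof.* The law $\nu_{X^k}$ is supported in the convex hull of $X^k$. For $t\le(1-\delta)T_*$, the $W_1$ distance from $P_t$ to any point mass is bounded below. So Theorem 2.5 gives the first claim.

For the second, take $T<T_*$ such that $\mathcal M_t\subset B(x_*,\delta/2)$ for $t$ near $T$. By the theorem, some generation before $2T/h^2$ lies in $B(x_*,\delta)$. All later samples lie in its convex hull. ∎

**Plane curves.** A smooth simple closed plane curve stays embedded and shrinks to a point at time $T_*=\mathrm{Area}/2\pi$, where Area is the enclosed area [19]. The data therefore survive $(1+o(1))\,\mathrm{Area}/(\pi h^2)$ generations.

**Convex hypersurfaces.** A closed uniformly convex hypersurface of dimension $d\ge2$ stays convex and shrinks to a point, becoming round as it does so [20]. The corollary applies, and the data lose their shape before they collapse.

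**The group $\mathrm{SO}(4)$.** The experiments in [1] use Haar measure on $\mathrm{SO}(4)\subset\mathbb R^{4\times4}$, placed isometrically in $\mathbb R^D$. By symmetry, $H$ is a multiple of $f$. Since $\|f\|^2=4$ and $\langle H,f\rangle=-6$, the flow is $f_t=\sqrt{1-3t}\,f_0$. Hence the $k$-th model approximates Haar measure scaled by $\sqrt{1-3kh^2/2}$. With $h=n^{-1/10}$, it collapses after $(\frac23+o(1))\,n^{1/5}$ generations.

For comparison, iterating the memorizing model is plain resampling. The empirical mean of a bounded function is then a martingale with variance $O((k+1)/n)$, so that loop stays consistent for $o(n)$ generations. In the examples above, the inertia update shortens the lifetime to order $h^{-2}$.

## 4 Proofs of the theoretical results

We use two published facts.

- **Projection** [21, Theorem 4.8]. Let a submanifold have reach $R$. The nearest-point projection sends $x+v$ to $x$ when $v$ is normal at $x$ and $\|v\|<R$. It is $2$-Lipschitz within distance $R/2$ of the submanifold.
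- **Bernstein's inequality** [22, Theorem 3.4]. Let $M$ be a sum of martingale differences in a Hilbert space. Suppose their norms are at most $a$ and their conditional second moments sum to at most $\mathcal V$. Then $\mathbb P(\|M\|\ge s)\le2\exp(-s^2/(2\mathcal V+2as/3))$.

### 4.1 The population update follows the flow

*Proof of Proposition 2.2.* For $j\ge1$, the tensor $\nabla^j\psi(y)$ is Gaussian with second moment $\rho\|\nabla^jf(y)\|^2$. Sobolev embedding on $\Sigma$ gives $\|\Psi\|_{L^a}\le C\sqrt a$ for $a\ge2$. Hence $\mathbb P(\Psi>\ell)\le e^{-c\ell^2}$. From now on, assume $\Psi\le\ell$.

**Step 1: smoothness and parity.** Keep $\ell$ fixed and replace $h$ by a parameter $s\in[-h,h]$. Substitute $q=\exp_y(su)$. Up to a constant, the exponent defining $\pi$ is
$$
-\frac{\|f(q)-f(y)\|^2}{2s^2}+\frac{\psi(q)-\psi(y)}s.
$$
We have $f(q)=f(y)+su+\frac{s^2}2\mathrm{II}(u,u)+O(|su|^3)$, and the volume Jacobian is $1+O(|su|^2)$. So the density of $u$ is proportional to
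$$
\chi_0(|u|/\ell^2)\,\gamma(u-z)\,e^{sR(s,y,u)},\qquad R(0,y,u)=\tfrac12\nabla^2\psi(u,u)+\langle\nabla\log p,u\rangle. \tag{3}
$$
By Taylor's formula, $R$ is smooth across $s=0$. Its derivatives of order at most $m+6$ are bounded by $C\Psi(1+|u|)^C$. Also $|sR|\le1$ on the support of the cutoff.

Differentiating under the integral shows that the derivatives of $\bar X$ in $(s,y)$, up to this order, are $O(\Psi^C)$. The same holds for $\bar y$ and $\bar v$. This follows from the implicit function theorem, applied to the $d$ equations $\langle\bar X-f_{t+s^2/2}(q),df_{t+s^2/2}(q)\rangle=0$.

The substitution $u\mapsto-u$ shows that $\bar y$ and $\bar v$ are invariant under $(s,\xi)\mapsto(-s,-\xi)$.

**Step 2: expansion.** By (3), the mean of $u$ is $z+s\beta_0+O(s^2\Psi^C)$, where $\beta_0=\nabla^2\psi\,z+\nabla\log p$. Its second moment is $zz^\top+I+O(|s|\Psi^C)$. Therefore, up to errors $O(|s|^3\Psi^C)$,
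$$
\bar X=f(y)+sz+s^2\beta_0+\tfrac{s^2}2\big(\mathrm{II}(z,z)+H\big)=f_{t+s^2/2}\big(\exp_y(sz+s^2\beta_0)\big).
$$
Thus $\bar v=O(|s|^3\Psi^C)$. Part (a) follows with $b=\frac16\partial_s^3\bar v|_{s=0}$, which is odd in $\xi$ by Step 1.

**Step 3: the density.** For fixed $\xi$, the map $y\mapsto\bar y$ is $C^1$-close to the identity, so it is a diffeomorphism. It pushes $p\,dV$ to a density whose first four $s$-derivatives are $O(\Psi^C)$.

The average of this density over $\xi$ is even in $s$. It therefore equals $p+s^2p_2+O(s^4)$, where for smooth $\phi$
$$
\int\phi\,p_2\,dV=\int\mathbb E\Big[\tfrac12\nabla^2\phi(z,z)+\langle\nabla\phi,\beta_0\rangle\Big]p\,dV .
$$
Removing the conditioning on $\Psi\le\ell$ changes these coefficients and their derivatives negligibly. Without it, $\mathbb Ezz^\top=\rho I$, and $\nabla^2\psi=\langle\zeta,\mathrm{II}\rangle$ is centered and independent of $z$. Integration by parts gives $p_2=(\rho/2-1)\Delta p$, up to a negligible error. ∎

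### 4.2 The empirical update is a small perturbation

In Sections 4.2–4.4, we condition on a regular generation and drop the index $k$. We first record some consequences of regularity.

Take a partition of unity at scale $h$, indexed by $\mathcal N$. Since $\sum_{q\in\mathcal N}h^dE_{x,r}(q)\le C$, we get $\frac1n\sum_iE_{x,r}(y_i)\le C$, and
$$
|\nabla^j\phi|\le h^{-j}E_{x,r}\ \text{ for all }j\le m\quad\Longrightarrow\quad\Big|\int\phi\,d\eta\Big|\le C\epsilon. \tag{4}
$$
Pairing with unit vectors extends (4) to $\mathbb R^D$-valued $\phi$. In particular, if $K$ is a polynomial times a Gaussian,
$$
\frac1{nh^d}\sum_iK(u_x(y_i))=p(x)\int K+O(h). \tag{5}
$$
The error is $O(\Theta)$ if $K$ is even. Translating $K$ by $z$, with $|z|\le\ell$, multiplies the $O(h)$ error by at most $C(1+|z|)^C$.

Write $u=u_x(y_i)$. The definition of $G$ and (5) give
$$
\|v_i-A(x)\|\le ChG(1+|u|),\qquad\|A\|+\|\nabla A\|\le CG. \tag{6}
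$$
Define $S(x)$ by $\langle S(x)e,e'\rangle=\langle A(x),\mathrm{II}_x(e,e')\rangle$ on $T_x\Sigma$, and extend it by zero to the normal space. Its norm and Lipschitz constant are $O(G)$.

For a unit vector $e\in T_x\Sigma$, the height $v_i$ is orthogonal to $d(f\circ\exp_x)_{hu}e=e+h\mathrm{II}(u,e)+O(h^2|u|^2)$. Hence
$$
\Pi_xv_i=-hS(x)u+O\big(h^2G(1+|u|)^2\big),\qquad\|\Pi_xA(x)\|\le Ch^2G. \tag{7}
$$
The second bound follows by averaging the first and using (5). Finally,
$$
u_x(q)=u_y(q)-u_y(x)+O\big(h(1+|u_y(q)|+|u_y(x)|)^2\big), \tag{8}
$$
because both sides approximate $(f(q)-f(x))/h$. The remainder obeys the same bound after differentiation in $u_y(q)$.

Now fix the seed index $U$, and put
$$
y=y_U,\qquad x=\exp_y(hz),\qquad u_i=u_y(y_i),\qquad a_i=(v_i-v_U)/h.
$$
Then $\|a_i\|\le G(1+|u_i|)$. Call $\xi$ *good* if $\Psi\le\ell$ and $|\langle\zeta,a_i\rangle|\le\ell\|a_i\|$ for all $i$. This has overwhelming probability. Every quantity averaged below has second moment bounded by a power of $n$, so the remaining $\xi$ contribute negligibly.

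We write $O_*(a)$ for a quantity bounded by $a\,\Xi$ for good $\xi$, where $\Xi\le\ell^C$ and every moment of $\Xi$ is bounded by a constant. Our majorants $\Xi$ are polynomials in $\Psi$ and in $\frac1n\sum_iE_{y,h}(y_i)|\langle\zeta,a_i\rangle|/\|a_i\|$, with $0/0=0$. Their moments are bounded by Minkowski's inequality. They arise from the bound $\gamma(u-z)\le C_j(1+|z|)^j(1+|u|)^{-j}$.

Define
$$
B_0(x)=\int h^{-d}\gamma(u_x)\,d\eta,\qquad B_1(x)=\int h^{-d}\gamma(u_x)\,u_x\,d\eta.
$$
Both are $O(\epsilon)$ by (4).

**Lemma 4.1.** *Let $X'=F_X(X_U+h\zeta)$ have label $y'$ and height $v'$ relative to $f^+(\Sigma)$. Then*
$$
u_y(y')=u_y(\bar y)+\frac{B_1(x)}{p(x)}+S(y)z+\Gamma+O_*(h\Theta),\qquad v'=\bar v+A(x)+O_*(h^2\Theta),
$$
*where $\Gamma=O_*(G)$ and $\mathbb E[\Gamma\mid U,z]=0$. In particular, $\operatorname{dist}(y',x)=O_*(h^2)$.*

*Proof.* **Step 1: the weights.** Write $X'=\sum_iw_iX_i$. A point with $\operatorname{dist}(y_i,y)\ge h\ell^2$ has at most $e^{-c\ell^4}$ times the weight of the seed, so we discard such points.

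Put $\Phi(q)=(f(q)-f(y))/h$. Then $\Phi(y_i)=u_i+O(h|u_i|^2)$, and $\bar\Phi=\int\Phi\,d\pi=z+O_*(h)$. Let $\varpi$ be the density of $\pi$ with respect to $p\,dV$. Expanding the square gives
$$
w_i\propto\tfrac1n\varpi(y_i)\,e^{\lambda_i},\qquad\lambda_i=\langle\zeta-\Phi(y_i),a_i\rangle-\tfrac12\|a_i\|^2 .
$$
By (3),
$$
\varpi=\frac{\gamma(u-z)}{h^dp(y)}\Big(1+O\big(h(\Psi+|u|)^C\big)\Big),
$$
and the remainder obeys the same bound after differentiation in $u$.

Since $|\lambda_i|\le\ell^CG$ and $G\le h^{3/2}$, we have $e^{\lambda_i}=1+\lambda_i+O(hG)$. The normalizing sum is $1+O_*(\Theta)$ by (4). Put $\zeta_\perp=\zeta-z$. By (7) and $\Pi_yv_U=0$,
$$
\lambda_i=\langle\zeta_\perp,a_i\rangle+\langle u_i-z,S(y)u_i\rangle+O\big(hG(\Psi+|u_i|)^3\big).
$$

**Step 2: the weighted means.** The function $\varpi\,(\Phi-\bar\Phi)$ has integral zero against $p\,dV$. So (4) and (8) give
$$
\frac1n\sum_i\varpi(y_i)(\Phi(y_i)-\bar\Phi)=\int\varpi\,(\Phi-\bar\Phi)\,d\eta=\frac{B_1(x)}{p(x)}+O_*(h\epsilon).
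$$
Put $w_i^0=\gamma(u_i-z)/(nh^dp(y))$. Up to $O_*(hG)$, the terms linear in $\lambda_i$ contribute
$$
\underbrace{\sum_iw_i^0(u_i-z)\langle\zeta_\perp,a_i\rangle}_{\Gamma}+\sum_iw_i^0(u_i-z)\langle u_i-z,S(y)u_i\rangle .
$$
The first sum is conditionally centered, because $\zeta_\perp$ is independent of $z$. The second is $S(y)z+O_*(hG)$ by (5). Therefore
$$
\sum_iw_if(y_i)=\bar X+h\delta+O_*(h^2\Theta),\qquad\delta=\Pi_y\frac{B_1(x)}{p(x)}+S(y)z+\Gamma=O_*(\Theta).
$$

Let $\tilde w_i$ be the normalized weights that define $A(x)$. Step 1 and (8) give $\sum_i|w_i-\tilde w_i|(1+|u_i|)=O_*(h)$. Both families of weights sum to one, so
$$
\sum_iw_iv_i-A(x)=h\sum_i(w_i-\tilde w_i)a_i=O_*(h^2G).
$$

**Step 3: projection.** Define $\tilde y$ by $u_y(\tilde y)=u_y(\bar y)+\delta$. Then $f^+(\tilde y)=f^+(\bar y)+h\delta+O_*(h^2\Theta)$, and so
$$
X'=f^+(\tilde y)+\bar v+A(x)+O_*(h^2\Theta).
$$
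We have $\operatorname{dist}(\tilde y,\bar y)=O_*(h\Theta)$ and $\operatorname{dist}(\tilde y,x)=O_*(h^2)$. Hence, by (7), the component of $\bar v+A(x)$ tangent to $f^+(\Sigma)$ at $\tilde y$ is $O_*(h^2\Theta)$. The projection property gives $\operatorname{dist}(y',\tilde y)=O_*(h^2\Theta)$, and both formulas follow. ∎

Now let $U$ be uniform. Change variables from $z$ to $x$ and apply (5). Up to a part of negligible mass, $x$ has density
$$
\frac1{nh^d}\sum_i\gamma_\rho(u_x(y_i))\big(1+O(h^2|u_x(y_i)|^2)\big)=p(x)+O(\Theta). \tag{9}
$$

### 4.3 One generation of the density

*Proof of Proposition 2.3.* Let $\phi$ be centered at $x_0$. We repeatedly use
$$
E_{x_0,r}(q')\le(1+\operatorname{dist}(q,q')/h)^{d+1}E_{x_0,r}(q).
$$

**Step 1: the population part.** The seed $y$ has law $p\,dV+\eta$. By Proposition 2.2(a), the function $y\mapsto\mathbb E_\xi\phi(\bar y)-Q_{\gamma_\rho}\phi(y)$ satisfies the hypothesis of (4) with a factor $Ch^2/r$. Together with Proposition 2.2(b), this gives
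$$
\mathbb E\phi(\bar y)=\int\phi\Big(p+\frac{\rho-2}2h^2\Delta p\Big)dV+\int Q_{\gamma_\rho}\phi\,d\eta+O(h^2\Theta/r).
$$

**Step 2: the perturbation.** Lemma 4.1 and $h\le r$ give
$$
\phi(y')-\phi(\bar y)=h\Big\langle\nabla\phi(x),\frac{B_1(x)}{p(x)}+S(y)z+\Gamma\Big\rangle+O_*(h^2\Theta/r)\,E_{x_0,r}(y).
$$
The remainder has expectation $O(h^2\Theta/r)$, and the term with $\Gamma$ has mean zero.

Next, $S(y)z=-S(x)u_x(y)+O(hG|z|^2)$. Change variables as in (9), and apply (5) to the odd kernel $\gamma_\rho(u)u$. This shows that the term with $S$ has expectation $O(h^2G/r)$. By (9), we are left with
$$
\mathbb E[\phi(y')-\phi(\bar y)]=h\int\langle\nabla\phi,B_1\rangle\,dV+O(h^2\Theta/r).
$$

Insert the definition of $B_1$, exchange the integrals, and substitute $x=\exp_q(hu)$. The integrand against $\eta(dq)$ becomes
$$
-\int\gamma(u)\,u\cdot\nabla_u\big[\phi(\exp_qhu)\big]\,\big(1+O(h^2|u|^2)\big)\,du.
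$$
The Jacobian correction is smooth in $q$, so it contributes $O(h^3\epsilon/r)$ by (4). The main term equals $Q_{-\Delta\gamma}\phi(q)$, because $\operatorname{div}(\gamma u)=-\Delta\gamma$. ∎

**Lemma 4.2.** *In Loop T, let $\hat p=(2\pi h^2)^{-d/2}N_X/n$. Then*
$$
\hat p(X')=p(y')+B_0(x)+O_*(G+h^2). \tag{10}
$$
*For a test function $\phi$, the label of an accepted sample satisfies*
$$
\mathbb E^{\rm acc}\phi(y')=\int\phi\,p_{t_{k+1}}dV_{t_{k+1}}+\int Q_{-\Delta\gamma}\Big(\frac{\phi}{p\,V(\Sigma)}\Big)d\eta+O(G+h^2)+O(h\Theta).
$$
*The first error uses only the bounds on $\phi$ and $\nabla\phi$.*

*Proof.* Put $u=u_{y'}(y_i)$. By Lemma 4.1 and (6),
$$
X_i-X'=hu+\tfrac{h^2}2\big(\mathrm{II}(u,u)-H\big)+O_*\big(h(G+h^2)(1+|u|)^3\big).
$$
The second term is orthogonal to $u$. Hence $\|X_i-X'\|^2/h^2=|u|^2+O_*((G+h^2)(1+|u|)^C)$. Summing over $i$ gives (10), since $B_0(y')-B_0(x)=O_*(h\epsilon)$.

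For good $\xi$, we thus have $N_X(X')\asymp nh^d$, and the acceptance probability is proportional to $1/\hat p(X')$. The other $\xi$ remain negligible after conditioning on acceptance.

Expand $1/\hat p$ using (10), and apply (9):
$$
\mathbb E\frac{\phi(y')}{\hat p(X')}=\mathbb E\frac{\phi(y')}{p(y')}-\int\frac\phi p\,B_0\,dV+O(G+h^2).
$$
The last integral is $\int Q_\gamma(\phi/p)\,d\eta+O(h^2)$. By Proposition 2.3 with $\rho=1$, the right side equals
$$
\int\phi\,dV+\int Q_{-\Delta\gamma}(\phi/p)\,d\eta+O(G+h^2)+O(h\Theta).
$$
For $\phi=1$ this is $V(\Sigma)+O(G+h^2)$, because $Q_{-\Delta\gamma}(1/p)=O(h^2)$. Divide by this normalization and use $dV_{t_{k+1}}=(1+O(h^2))\,dV$. ∎

### 4.4 One generation of the heights

*Proof of Proposition 2.4.* With overwhelming probability, all $n$ new points come from good noise vectors. The first bound then follows from Lemma 4.1, Proposition 2.2(a) and (6).

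For the second, fix $x_0$. For a new point with label $y'$ and height $v'$, let $K'=h^{-d}\gamma(u_{x_0}(y'))$, computed in the metric $g_{t_{k+1}}$. Let $Y'=K'(v'-A(x_0))$. Then $A_{k+1}(x_0)-A(x_0)$ is the ratio of the sample means of $Y'$ and $K'$.

**Step 1: expectations.** Put $u=u_{x_0}(y)$. Lemma 4.1 and Proposition 2.2(a) give
$$
v'-A(x_0)=h^3b(x_0,\xi)+A(x)-A(x_0)+O_*\big(h^2\Theta(1+|u|)\big).
$$
The whole expression is $O_*(h\Theta(1+|u|))$. Also,
$$
K'=h^{-d}\gamma(u_{x_0}(x))+O_*(h)\,(1+|u|)^{-1}E_{x_0,h}(y).
$$
So replacing $K'$ by its main term changes $\mathbb EY'$ by $O(h^2\Theta)$.

For fixed $\xi$, (8) gives $u_{x_0}(x)=u+\nabla\psi(x_0)+O(h(\Psi+|u|)^2)$. By (5), the average of $h^{-d}\gamma(u_{x_0}(x))$ over $U$ is then $p(x_0)+O(h\Psi^C)$. Since $b$ is odd in $\xi$, the term with $b$ contributes only $O(h^4)$. For the term $A(x)-A(x_0)$, use (9) and (6). We obtain
$$
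\mathbb EY'=p(x_0)\,(Q_\gamma A-A)(x_0)+O(h^2\Theta),\qquad\mathbb EK'=p(x_0)+O(h).
$$
As $\|Q_\gamma A-A\|\le ChG$, the ratio of these expectations is $(Q_\gamma A-A)(x_0)+O(h^2\Theta)$.

In Loop T, both expectations carry the extra weight $p(x_0)/\hat p(X')=1+O_*(h(1+|u|))$, by (10). The ratio therefore obeys the same estimate.

**Step 2: concentration.** Restricted to good noise, $Y'$ has norm at most $\ell^Ch^{-d}h\Theta$ and second moment at most $\ell^Ch^{-d}(h\Theta)^2$. Recall that $nh^d\ge ch^{-4}$. By Bernstein's inequality, with overwhelming probability, the sample mean of $Y'$ is within $\ell^Ch^3\Theta$ of its expectation. Likewise, the sample mean of $K'$ is within $\ell^Ch^2$ of its expectation. Both errors are smaller than those of Step 1.

These means are Lipschitz in $x_0$, with constants bounded by a power of $n$. A union bound over an $n^{-C}$-net finishes the proof. ∎

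### 4.5 Comparison with flat kernels

**Lemma 4.3.** *Let $K=\gamma$, or $K=\Lambda$ with $\rho>2$. For all $a,a'\ge0$ and $j\ge1$,*
$$
|\nabla^aK^{*j}(u)|\le C_{a,a'}\,j^{-(d+a)/2}\,(1+|u|/\sqrt j)^{-a'}.
$$
*For $K=-\Delta\gamma$, the powers $K^{*j}$ tend to zero in Schwartz space.*

*Proof.* The Gaussian case is explicit. By (2), $0<\widehat\Lambda\le1-(e^{-2s}-e^{-\rho s})$. Together with the decay at infinity, this gives $L:=\log\widehat\Lambda\le-c|\omega|^2$.

The function $L=-s+\log(2s+e^{-(\rho-1)s})$ is smooth and even in $\omega$. It vanishes at $0$ and has polynomially bounded derivatives. So the derivatives of $jL(\omega/\sqrt j)$ are bounded by polynomials, uniformly in $j$. Hence the functions $\widehat\Lambda(\omega/\sqrt j)^j$ form a bounded set in Schwartz space, and Fourier inversion gives the claim.

For $K=-\Delta\gamma$, we have $0\le\widehat K\le2/e$. Each Schwartz seminorm of $\widehat K^j$ is therefore $O(j^C(2/e)^j)$. ∎

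Fix $k$ and $x_0$, and use normal coordinates $q$ for $g_{t_k}$ at $x_0$. Let $\chi$ be a fixed cutoff, equal to $1$ near $0$ and supported well inside this chart.

**Lemma 4.4.** *Let $\varphi$ satisfy the bounds of a test function of scale $r$ at $0\in\mathbb R^d$. Let $K$ be one of the kernels in Lemma 4.3. Form $Q_K$ with a metric $g_t$ such that $|t-t_k|\le r^2$. Then*
$$
\big|\nabla^j\big[Q_K(\chi\varphi)-\chi\,(K^h*\varphi)\big]\big|\le Ch^{2-j}E_{x_0,r},\qquad j\le m.
$$

*Proof.* We may restrict the integrals to $|u|\le\ell$. Put $\varrho=r+|q|$. In the chart, $g_t=I+O(\varrho^2)$ and $\partial g_t=O(\varrho)$. The geodesic equation gives
$$
\exp_q(hg_t^{-1/2}u)=q+hu+hMu+R,\qquad M=O(\varrho^2),\quad R=O\big(h^2\varrho(1+|u|)^3\big),
$$
where $M=g_t(q)^{-1/2}-I$. The same bounds hold for $h^j\partial_q^jM$ and $h^j\partial_q^jR$.

Put $\phi=\chi\varphi$. Dropping $R$ changes $Q_K\phi$ by $O(h^2\varrho/r)\,(\varrho/r)^{-2}E_{x_0,r}$. Before dropping $hMu$, subtract $\langle\nabla\phi(q),hMu\rangle$, whose integral against $K$ vanishes. The change is then $O(h^2\varrho^2/r^2)\,(\varrho/r)^{-2}E_{x_0,r}$. Both errors are $O(h^2E_{x_0,r})$.

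What remains is
$$
K^h*(\chi\varphi)-\chi\,(K^h*\varphi)=\int K(u)\,[\chi(q+hu)-\chi(q)]\,\varphi(q+hu)\,du.
$$
The linear term in $u$ again integrates to zero. Since $\nabla\chi(q)=O(|q|)$, the rest is $O(h^2E_{x_0,r})$.

Applying $h^j\partial_q^j$ to the integral forms of these Taylor remainders gives the same bounds. This uses at most $m+2$ derivatives of $\varphi$. ∎

### 4.6 Proof of the main result

*Proof of Theorem 2.5.* Let $k_*$ be the first generation that is not regular. We consider $k\le k_*$ with $t_k\le T$, so that all generations before $k$ are regular. By a union bound, we may assume that the conclusions of Proposition 2.4 hold for all of them.

Put $\Theta_k^*=\max_{i\le k}\Theta_i$, with $\Theta_k^*=\Theta_0$ for $k<0$. Fix a constant $\tau\in(0,\frac12)$, to be chosen at the end. Constants $C$ do not depend on $\tau$. Put
$$
J=\lfloor\tau/h^2\rfloor,\qquad J_k=\min(J,k),\qquad r_j=h\sqrt{j+1}.
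$$
Then $\sum_{j<J}h^2/r_j\le2\sqrt\tau$.

**Step 1: the heights.** Let $1\le k<k_*$, and use the chart of Lemma 4.4. Let $\varphi$ be a test function of scale $r_j$, and put $i=k-j-1$. Proposition 2.4, the self-adjointness of $Q_\gamma$ and Lemma 4.4 give
$$
\int\chi\varphi\,A_{i+1}\,dV_{t_{i+1}}=\int\chi\,(\gamma^h*\varphi)\,A_i\,dV_{t_i}+O(h^2\Theta_i). \tag{11}
$$
Let $|x|\le h$. At distance $h|u|$ from $x$, the metric $g_{t_{k-1}}$ is $I+O(h^2(1+|u|)^2)$. So Proposition 2.4 also gives
$$
A_k(x)=\int\chi\,\gamma^h(\cdot-x)\,A_{k-1}\,dV_{t_{k-1}}+O(h^2\Theta_{k-1}).
$$

Now iterate (11), for $1\le j<J_k$, with each of the two families
$$
(\gamma^{*j})^h,\qquad h^{-1}\big[(\gamma^{*j})^h(\cdot-x)-(\gamma^{*j})^h\big].
$$
The first is a test function of scale $r_j$. The second is $r_j^{-1}$ times such a function. In both cases, the accumulated error is at most $C\sqrt\tau\,\Theta_k^*$.

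The terminal term vanishes if $k\le J$, because $A_0=0$. Otherwise it is at most $C\tau^{-1/2}G_{k-J}$. Hence
$$
\|A_k(x_0)\|+h^{-1}\|A_k(x)-A_k(x_0)\|\le C\tau^{-1/2}\Theta^*_{k-J}+C\sqrt\tau\,\Theta_k^* .
$$
This is trivially true for $k=0$. Chain it along geodesics and use the first bound of Proposition 2.4:
$$
G_{k+1}\le C\tau^{-1/2}\Theta^*_{k-J}+C\sqrt\tau\,\Theta_k^*+C\ell^Ch^2. \tag{12}
$$

**Step 2: reduction to finitely many functions.** Let $\varphi$ be as in the definition of $\epsilon_k$. Take a fixed bump $\theta$, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Expand
$$
\varphi=\sum_{\alpha\in\mathbb Z^d}c_\alpha\varphi_\alpha,\qquad\varphi_\alpha(u)=\theta(u)e^{\mathrm i\alpha\cdot u},\qquad|c_\alpha|\le C(1+|\alpha|)^{-m}.
$$
Keep only the indices with $|\alpha|\le h^{-1/(2d+4)}$. Since $m=5d+8$, the discarded part has supremum $O(h^2)$. It contributes at most $Ch^2(1+\epsilon_k)$ to $\epsilon_k$, and the term $Ch^2\epsilon_k$ can be absorbed. The retained coefficients satisfy
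$$
\sum|c_\alpha|(1+|\alpha|)\le C,\qquad\sum|c_\alpha|(1+|\alpha|)^{m+2}\le Ch^{-1/2}. \tag{13}
$$
There are only polynomially many triples $(k,x_0,\alpha)$ with $x_0\in\mathcal N_k$, so union bounds over them are harmless.

Bernstein's inequality now gives $\epsilon_0\le C\ell^2h^2$ with overwhelming probability. Also $G_0=0$. So generation $0$ is regular.

**Step 3: the density in Loop E.** Put $\phi_j=\chi\,(\Lambda^{*j}*\varphi_\alpha)^h$. By Lemma 4.3, for $j\ge1$ this is a test function of scale $r_j$, uniformly in $\alpha$. For $j=0$, it is one with constant $C(1+|\alpha|)^{m+2}$.

Equation (1) gives $p_{t+h^2/2}\,dV_{t+h^2/2}=(p_t+\frac{\rho-2}2h^2\Delta p_t+O(h^4))\,dV_t$. Combining this with Proposition 2.3, Lemma 4.4 and (4), we get for $j<J_k$
$$
\int\phi_j\,d\eta_{k-j}=\int\phi_{j+1}\,d\eta_{k-j-1}+M_j+O\Big(\frac{h^2}{r_j}\Theta_{k-j-1}\Big). \tag{14}
$$
Here $M_j$ is the sample mean of $\phi_j$ over generation $k-j$, minus its conditional expectation. The error at $j=0$ carries the extra factor $(1+|\alpha|)^{m+2}$. By (13), its total contribution is at most $Ch^{1/2}\Theta_{k-1}\le Ch^2$.

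Set $M_j=0$ when $k-j>k_*$, a condition determined by earlier generations. Then $\sum_jM_j$ is a sum of martingale differences, one for each generated point. Each is bounded by $C/(nh^d)\le Ch^4$. Their conditional second moments sum to at most
$$
\sum_{j<J}\frac C{n\,r_j^d}\le C\ell h^4.
$$
For $d=1$, this uses $nh^2\ge ch^{-4}$. By Bernstein's inequality, $|\sum_jM_j|\le\ell^2h^2$ with overwhelming probability.

Sum (14), and bound the terminal term by (4). This gives
$$
\epsilon_k\le C\Theta^*_{k-J}+C\sqrt\tau\,\Theta^*_{k-1}+C\ell^2h^2. \tag{15}
$$

**Step 4: the density in Loop T.** We use Lemma 4.2 in place of Proposition 2.3. By (13), after summation over $\alpha$, its two errors total $O(G+h^2)$.

At generation $0$, the integral against $\eta_0$ in that lemma is $O(\epsilon_0)$, uniformly in $\alpha$. This follows from (4), because $Q_{-\Delta\gamma}$ smooths at scale $h$. Together with Bernstein's inequality, it gives $\epsilon_1\le C\ell^2h^2$.

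From generation $1$ on, $p\,V(\Sigma)=1$. So (14) holds with $-\Delta\gamma$ in place of $\Lambda$, and with an additional error $O(G_{k-j-1}+h^2)$.

By Lemma 4.3 and (4), there is a constant $J_0$ such that the terminal term after $J_0$ steps contributes at most $\frac14\epsilon_{k-J_0}$. Sum over $\min(J_0,k-1)$ steps, and bound the martingale as before. We get
$$
\epsilon_k\le\tfrac12\max_{i<k}\epsilon_i+C\Big(\max_{i<k}G_i+\ell^2h^2\Big),
$$
and hence
$$
\Theta_k^*\le C\Big(\max_{i\le k}G_i+\ell^2h^2\Big). \tag{16}
$$

**Step 5: closing the estimate.** Combine (12) with (15) or (16). In either loop,
$$
\Theta_k^*\le C\tau^{-1/2}\Theta^*_{k-J}+C\sqrt\tau\,\Theta_k^*+C\ell^Ch^2.
$$
Choose $\tau$ so that $C\sqrt\tau\le\frac12$, and absorb the middle term. The resulting inequality needs to be iterated only $O(1+T/\tau)$ times. Thus $\Theta_k^*\le C'\ell^Ch^2$.

For large $n$, this is less than $h^{3/2}$. Hence $k=k_*$ is impossible. Every generation up to time $T$ is therefore regular and obeys this bound.

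Finally, $\operatorname{dist}(X_i^k,\mathcal M_{t_k})\le G_k$. By Lemma 4.1, a sample from $\nu_{X^k}$ equals $f(x)+O_*(\Theta_k)$. By (9), the law of $f(x)$ is within $C\Theta_k$ of $P_{t_k}$ in total variation. The manifold has bounded diameter, so $W_1(\nu_{X^k},P_{t_k})\le C\Theta_k$. ∎
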